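# The Oracle Complexity of Learning Truncated Boolean Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many membership queries are needed to learn a Boolean product distribution in $d$ dimensions from samples truncated to a set $S$. Fotakis, Kalavasis and Tzamos (COLT 2020) showed that, when the truncation is $\alpha$-*fat*, $1/\alpha$ queries on average produce one untruncated draw of one coordinate.

We prove a converse that applies to every statistical task. There are $\alpha$-fat truncations for which exponentially many samples can be simulated without any access to the distribution, and each query can be simulated with $4\alpha$ single-coordinate draws on average. This gives tight query bounds for sampling and estimation, and a nearly tight bound for identity testing. For example, estimation in $L_2$ takes $\Theta(d^2/(\alpha\varepsilon^2))$ queries.

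We then ask how much it helps that $S$ has mass $\mu$. For small $\varepsilon$ and constant anti-concentration, the optimal number of queries is $\Theta\big((d/\varepsilon^2)\min\{d/\alpha,1/\mu\}\big)$. For downward closed sets of constant fatness, a new estimator needs only $\widetilde O(d\log(1/\mu)/\varepsilon^2)$ queries, and we prove a lower bound within a factor $\log d$ of its cost.

## 1 Introduction

In truncated statistics, a sample is observed only if it falls in a set $S$. An arbitrary unknown set can disguise the underlying distribution, so algorithms for general sets rely on a membership oracle [DGTZ18]. They consume two different resources. Samples are collected passively, whereas a query submits a point of the learner's choice to the selection mechanism.

Fotakis, Kalavasis and Tzamos [FKT20] initiated the study of this problem on the hypercube, and used the oracle in two ways. Their first method flips single coordinates of the samples, and works when a flip often stays in $S$. Their second method, projected stochastic gradient descent, uses rejection sampling, and works when $S$ has large mass and the truncated distribution is anti-concentrated. For estimation in $L_2$, the first makes $\widetilde O(d^2/(\alpha\varepsilon^2))$ queries. The second makes $\mathrm{poly}(1/\mu)\cdot\widetilde O(d/\varepsilon^2)$ queries under constant anti-concentration.

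Earlier lower bounds either count samples or say that the oracle cannot be removed altogether. They leave open whether a learner with plenty of samples could manage with very few queries.

**Our Setting.** A learner receives $N$ samples from the truncation $\mathcal D_S$ of a product distribution $\mathcal D=\mathcal D(p)$, and makes $q$ adaptive membership queries. We determine the smallest possible $q$. Our lower bounds allow unlimited computation and far more samples than our algorithms use.

**Our Contributions.** Consider the *coin model*, in which there is no truncation and each step tosses one coin $\mathrm{Be}(p_i)$ of the learner's choice. Under $\alpha$-fatness, a toss can be implemented with $1/\alpha$ queries [FKT20]. Our main result (Theorem 1) is that, in the worst case, nothing more can be extracted.

**Informal Theorem 1.** *For every statistical task, the query complexity under $\alpha$-fat truncation is $\Theta(1/\alpha)$ times the complexity in the coin model. This remains true when $2^{\Omega(d)}$ truncated samples are given for free.*

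Here $\alpha\le1/8$, and the parameters are bounded away from $0$ and $1$. The table lists the consequences. Its middle column multiplies the sample bounds stated in [FKT20] by the $d$ queries made per sample.

| Task | Queries in [FKT20] | Optimal number of queries |
|---|---|---|
| One sample from $\mathcal D$ | $d\log d/\alpha$ | $\Theta(d/\alpha)$ |
| Estimation in $L_\infty$ | $d\log^2d/(\alpha\varepsilon^2)$ | $\Theta(d\log d/(\alpha\varepsilon^2))$ |
| Estimation in $L_2$ | $d^2\log^2d/(\alpha\varepsilon^2)$ | $\Theta(d^2/(\alpha\varepsilon^2))$ |
| $k$-sparse estimation in $L_2$ | $dk\log^2d/(\alpha\varepsilon^2)$ | $\Theta(dk/(\alpha\varepsilon^2))$ |
| Identity testing | $d^{3/2}\log d/(\alpha\varepsilon^2)$ | $\widetilde\Theta(d/(\alpha\varepsilon^2))$ |

The hard sets behind this theorem have exponentially small mass. When all the assumptions of [FKT20] hold together, one might hope to gain by combining flips with rejection sampling. Theorems 2 and 3 show that the better of the two is already optimal.

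**Informal Theorem 2.** *Under fatness $\alpha$, mass $\mu$ and constant anti-concentration, estimating $p$ to a sufficiently small $L_2$ error $\varepsilon$ takes $\Theta\big((d/\varepsilon^2)\min\{d/\alpha,1/\mu\}\big)$ queries.*

The main examples of fat sets in [FKT20] are downward closed. For these sets both methods can be beaten, by walking upward from a sample and locating the boundary with binary search (Theorems 4 and 5).

**Informal Theorem 3.** *For downward closed sets of constant fatness and mass $\mu$, $O(d\log(d/\mu)\log d/\varepsilon^2)$ queries suffice. For small $\varepsilon$ and $\log(d/\varepsilon)\ll\log(1/\mu)\le d$, $\Omega(d\log(1/\mu)/\varepsilon^2)$ queries are necessary, even with $\mu^{-\Omega(1)}$ samples.*

**Related Work.** Chauhan and Panageas [CP26] remove a logarithm from the second and third rows of the middle column. They also extend fatness to flips of several coordinates and prove sample lower bounds. Our second row shows that their $L_\infty$ estimator is query-optimal. Karatapanis, Kontonis and Tzamos [KKT25] obtain query complexity polynomial in $1/\mu$ for a class of exponential families. Another line of work dispenses with the oracle for structured sets [KTZ19, LMZ24, VW26]. We know of no earlier quantitative query lower bound for fat truncations.

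Hiding the parameters with a random set is the idea of [DGTZ18, Lemma 12] and [FKT20, Lemma 3], where no queries are allowed. We analyze our sets by planting, as is done for random constraint satisfaction problems [AC08]. The bounds for the coin model use standard arguments, credited where they appear. Monotone walks were used by Ron et al. [RRSSW12] to approximate the total influence of a monotone function under the uniform distribution. Our estimator builds on that idea, but must recover every influence under an unknown measure.

## 2 Preliminaries

Let $\Pi_d=\{0,1\}^d$. We identify a point with its set of ones, and write $\mathrm{flip}(x,i)$ for $x$ with coordinate $i$ changed. Logarithms are natural, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $d$ is sufficiently large.

**Truncated Product Distributions.** Let $\mathcal D=\bigotimes_i\mathrm{Be}(p_i)$, and write $p_i(1)=p_i$ and $p_i(0)=1-p_i$. The natural parameters are $z_i=\log(p_i/(1-p_i))$. We call $p$ *balanced* if $p\in[1/4,3/4]^d$. The truncation $\mathcal D_S$ is $\mathcal D$ conditioned on $S$. We use three conditions from [FKT20].

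- $\mathcal D_S$ is *$\alpha$-fat* if $\Pr_{x\sim\mathcal D_S}[\mathrm{flip}(x,i)\in S]\ge\alpha$ for every $i$.
- It is *$\lambda$-anti-concentrated* if $\Pr_{x\sim\mathcal D_S}[|v^\top x-t|\ge\lambda]\ge\lambda$ for every unit vector $v$ and every $t\in\mathbb R$.
- It has *mass $\mu$* if $\mathcal D(S)\ge\mu$.

Algorithms know $\alpha,\lambda,\mu$ and, unless stated otherwise, must succeed with probability $9/10$.

**The Coin Model.** The cost of a coin algorithm is its expected number of tosses, maximized over $p$.

**Fact 1** ([FKT20, Algorithm 2]). *Draw samples from an $\alpha$-fat $\mathcal D_S$ until $\mathrm{flip}(x,i)\in S$, and return $x_i$. The output has law $\mathrm{Be}(p_i)$, and the expected number of samples and of queries is at most $1/\alpha$.*

We use fresh samples for every toss. Sharing samples between coordinates, as in Algorithm 1 of [FKT20], need not give the law $\mathcal D$. For uniform $\mathcal D$ and $S=\{00,01,10\}$, that algorithm outputs $00$ with probability at least $1/3$.

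**Distances between Distributions.** For product distributions, $D_{TV}(\mathcal D(p),\mathcal D(p'))\ge c\min\{1,\|p-p'\|_2\}$ [Kon25]. For balanced parameters it is also at most $C\|p-p'\|_2$. Hence our $L_2$ results hold in total variation as well, for small $\varepsilon$. We repeatedly use the chain rule for KL divergence together with
$$D_{KL}(\mathrm{Be}(u)\,\|\,\mathrm{Be}(v))\le\frac{(u-v)^2}{v(1-v)}.\tag{1}$$

The next two propositions are proved in the Appendix. The first is a form of Assouad's lemma. For $s\in\{\pm1\}^n$, let $s^i$ be $s$ with its $i$-th sign reversed.

**Proposition 1.** *Let $(P_s)_{s\in\{\pm1\}^n}$ be distributions. Suppose that under each $P_s$, with probability at least $4/5$, an estimator recovers all but $n/10$ signs of $s$. Then, for uniform $s$,*
$$\mathbb E_s\sum_iD_{TV}(P_s,P_{s^i})^2\ge n/6,\qquad\mathbb E_s\sum_iD_{KL}(P_s\,\|\,P_{s^i})\ge n/3.$$

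We mostly apply it to the family
$$p_i=\tfrac12+\delta s_i\quad(i\le n),\qquad\delta=4\varepsilon/\sqrt n.\tag{2}$$
For this family, an estimate with $L_2$ error $\varepsilon$ determines all but $n/16$ signs.

**Proposition 2.** *Fix a norm and numbers $r_0^2\le V$. Suppose a procedure turns any estimate with error at most $r\le r_0$, using $n$ trials, into one with error at most $r/4+\xi$, where $\mathbb E\xi^2\le V/n$. Then $O(V/\varepsilon^2)$ trials reduce the error from $r_0$ to $\varepsilon$ with probability $0.95$.*

## 3 Fat Truncation and Coin Tossing

Our hard set is a union of random subcubes. The subcubes are weighted so that a truncated sample looks uniform. Information about $p$ remains only in which coordinates of the sample can be flipped, and a query uncovers few of these.

### 3.1 Planting Samples in a Random Truncation Set

Let $H$ be a fixed set, and let $T_1,\dots,T_K$ be independent random sets, called *pieces*, with
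$$\mathbb E\,\mathcal D(T_j)=\nu>0,\qquad\mathbb E\,\mathcal D(T_j)^2\le V\nu^2.$$
Put $S=H\cup\bigcup_jT_j$, and let $N\le K$.

In the *real experiment*, we draw the pieces and then independent samples $x^1,\dots,x^N\sim\mathcal D_S$ (arbitrary points if $S$ is empty).

In the *planted experiment*, we choose distinct indices $j_1,\dots,j_N$ uniformly. Independently for each $t$, the pair $(T_{j_t},x^t)$ takes the value $(T,x)$ with probability
$$\Pr[T_{j_t}=T]\cdot\mathcal D(x)\mathbf 1\{x\in T\}/\nu,$$
where $\Pr$ refers to the original law. The other pieces keep their original laws.

**Lemma 1.** *Let $\omega$ be the probability, in the planted experiment, that some sample lies in two pieces. The joint laws of pieces and samples in the two experiments are within total variation distance*
$$\omega+3N\sqrt{V/K}+N\mathcal D(H)/(K\nu).$$

*Proof.* We may assume $N\sqrt{V/K}\le1$. Set $u=\mathcal D(S)/(K\nu)-1$. Consider a planted outcome in which each sample lies in exactly one piece. The ratio of its real probability to its planted probability is
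$$\frac{K(K-1)\cdots(K-N+1)\,\nu^N}{\mathcal D(S)^N}\ \ge\ 1-\frac{N^2}{K}-Nu_+.$$
The distance is therefore at most $\omega+N^2/K+N\,\mathbb Eu_+$, with the expectation taken in the planted experiment.

The masses of the unplanted pieces have a sum with mean at most $K\nu$ and standard deviation at most $\nu\sqrt{KV}$. Each planted piece has expected mass at most $V\nu$. Hence
$$\mathbb Eu_+\le\mathcal D(H)/(K\nu)+\sqrt{V/K}+NV/K.$$
The claim follows because $V\ge1$. ∎

The next lemma verifies fatness and anti-concentration by looking only at samples.

**Lemma 2.** *Let $S$ be random and $N_0=\lceil Cd/\alpha^2\rceil$. Let $(x^t,\xi^t)_{t\le N_0}$ be i.i.d. pairs of Boolean vectors with $\mathbb E\xi_i^t\ge4\alpha/3$ for all $i$. Suppose they can be coupled with the real experiment so that, with probability $0.998$, the samples are the $x^t$, and $\mathrm{flip}(x^t,i)\in S$ whenever $\xi_i^t=1$.*

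*Then $\mathcal D_S$ is $\alpha$-fat with probability $0.99$. If the $x^t$ are uniform, then with probability $0.99$ it is both $\alpha$-fat and $\frac18$-anti-concentrated.*

*Proof.* By Hoeffding's inequality, with probability $0.999$, every coordinate of the empirical mean of the $\xi^t$ is at least $7\alpha/6$. Conditionally on $S$, with probability $0.999$, all empirical flip frequencies are within $\alpha/6$ of their values under $\mathcal D_S$. This proves fatness.

For uniform $x$ and a unit vector $v$, the variable $Z=2(v^\top x-t)$ satisfies $\mathbb EZ^2\ge1$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[|v^\top x-t|\ge1/4]\ge3/16$. These events form a class of VC dimension $O(d)$. So, with probability $0.998$, their empirical frequencies are within $1/32$ of their probabilities, both for the uniform points and for the real samples. Each event then has probability at least $1/8$ under $\mathcal D_S$. ∎

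### 3.2 Simulating the Oracle using Coin Tosses

Fix $\alpha\le1/8$ and put $a=4\alpha/3\le1/6$.

> **Algorithm 1: Simulating samples and queries.**
>
> 1. Output independent uniform points $x^1,\dots,x^N$. All pairs $(t,i)$ are initially undecided.
> 2. On a query $y$, find the sample $x^t$ nearest to $y$, breaking ties by index. Scan the coordinates $i$ on which $y$ and $x^t$ differ.
>    - If $(t,i)$ is undecided, toss coin $i$ with probability $2a$. Declare $(t,i)$ *free* if a toss was made and equals $x_i^t$. Otherwise declare it *fixed*.
>    - If $(t,i)$ is fixed, stop and answer "no".
> 3. If the scan finishes, answer "yes".

**Theorem 1.** *Let $0<\eta\le1/4$ and $L=\exp(cd/\log^2(1/\eta))$. Assume $\alpha\le1/8$ and $d/\alpha\le L$. For every $p\in[\eta,1-\eta]^d$ there is a random set $S$ with the following properties.*

1. *With probability $0.99$, $\mathcal D_S$ is $\alpha$-fat and $\frac18$-anti-concentrated.*
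2. *For every learner using at most $L$ samples and $L$ queries, its transcript with $\mathcal D_S$ and $S$ is within total variation distance $0.001$ of its transcript with Algorithm 1.*
3. *Given any history, Algorithm 1 makes at most $4\alpha$ tosses in expectation on the next query.*

*Proof.* Each new decision costs $2a$ tosses in expectation, and lets the scan continue with probability at most $2a\le1/3$. A query thus costs at most $2a/(1-2a)\le4\alpha$. This proves (3).

*A random subcube.* Let $w$ be the following law on subcubes. Independently for each $i$, coordinate $i$ is free with probability $a$, and is fixed to $b\in\{0,1\}$ with probability $\frac12-ap_i(b)$. Draw $T\sim w$ and $x\sim\mathcal D_T$. Then $\Pr[x_i=b,\ i\text{ free}]=ap_i(b)$ and $\Pr[x_i=b]=\frac12$. Consequently $x$ is uniform, and given $x$ the coordinates are free independently, with
$$\Pr[i\text{ free}\mid x]=2a\,p_i(x_i).\tag{3}$$
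Algorithm 1 generates independent pairs $(T,x)$ of this kind lazily. It answers whether $y$ belongs to the subcube of the nearest sample.

*The set.* Call $T$ *typical* if $|\log\mathcal D(T)-\mathbb E_w\log\mathcal D(T)|\le d/100$. The quantity $\log\mathcal D(T)$ is a sum of independent terms in $[-\log(1/\eta),0]$. By Hoeffding's inequality, $T$ is atypical with probability at most
$$\beta=2\exp\!\big(-d/(5000\log^2(1/\eta))\big)\le1/2.$$
Let $w'(T)\propto w(T)/\mathcal D(T)$ on typical subcubes. Let $S$ be the union of $K=\lceil e^{d/10}\rceil$ independent draws from $w'$, and take $H=\emptyset$.

Typical masses differ by a factor of at most $e^{d/50}$. So we may take $V=e^{d/50}$, and we have $w'\le2e^{d/50}w$. A fixed point lies in $T\sim w$ with probability at most $(\frac12+a)^d\le(2/3)^d$. It therefore lies in some unplanted piece with probability at most
$$2Ke^{d/50}(2/3)^d\le4e^{-d/4}.\tag{4}$$

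*The coupling.* A planted piece has law $w$ conditioned on being typical, and its sample has law $\mathcal D_T$. We remove the conditioning at a cost of $N\beta$ in total variation. Now run the learner against Algorithm 1, using the planted pairs, and consider three bad events:

- some planted subcube has at least $d/5$ free coordinates;
- two samples are at distance less than $2d/5$;
- a sample or a query lies in an unplanted piece.

The first two have probability $O(N^2e^{-d/450})$, by Hoeffding's inequality. The run is independent of the unplanted pieces, so by (4) the third has probability at most $4(N+q)e^{-d/4}$.

Suppose none of them occurs. Every point of a planted subcube is then nearer to that subcube's sample than to any other sample. Hence each sample lies in only one piece, and all answers agree with $S$.

By Lemma 1, the total error is
$$O\big(N\beta+N^2e^{-d/450}+(N+q)e^{-d/25}\big).$$
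For small $c$ this is $O(1/L)\le0.001$, even for $N,q\le L^3$. This proves (2). Since $N_0\le L^3$, Lemma 2 proves (1), with $\xi^t$ the indicator vector of the free coordinates. ∎

A *task* specifies a set of parameter vectors in $[\eta,1-\eta]^d$ and the acceptable outputs for each of them. Fact 1 and Theorem 1 give the equivalence.

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold for every task.*

1. *A coin algorithm of cost $M$ yields an algorithm for $\alpha$-fat truncations with the same output law, using at most $M/\alpha$ samples and queries in expectation.*
2. *An algorithm for $\alpha$-fat, $\frac18$-anti-concentrated truncations with at most $L$ samples and $q\le L$ queries yields a coin algorithm of cost at most $4\alpha q$. Its success probability drops by at most $0.02$. For a sampler, its total variation error grows by at most $0.02$.*

Some limit on the number of samples is necessary. For balanced $p$, $O(d4^d)$ samples reveal all of $S$.

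### 3.3 Sampling, Parameter Estimation and Identity Testing

In the next corollary, a sampler must be within total variation distance $1/10$ of $\mathcal D$. A vector is $k$-sparse if all but at most $k$ of its entries equal $1/2$. Identity testing distinguishes $p=p^\circ$ from $\|p-p^\circ\|_2>\varepsilon$, for a given $p^\circ$.

**Corollary 2.** *Let $p$ be balanced, $\alpha\le1/8$, $\varepsilon\le1/32$ and $d^2/(\alpha\varepsilon^2)\le2^{cd}$. The last column of the table in Section 1 gives the query complexities under $\alpha$-fatness. The lower bounds hold with $2^{cd}$ samples, and the upper bounds use $\mathrm{poly}(d,1/\alpha,1/\varepsilon)$ samples and time. For identity testing, the two bounds differ by a factor $O(\log^3(d/\varepsilon))$.*

*Proof.* By Corollary 1, it suffices to bound the coin cost $M$, with success probability $0.88$ in the lower bounds. For the upper bounds, Markov's inequality converts expected query counts into fixed budgets.

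*Sampling.* One toss of each coin suffices. For the lower bound, take $p_i=\frac12+s_i/4$ with $s$ uniform, and let $y$ be the output. The sign of an untossed coin remains uniform given the transcript, so $\mathbb E\sum_is_i(2y_i-1)\le M$. This expectation is $d/2$ for an exact sampler. It is at least $d/2-0.24d$ for a sampler with error $0.12$.

*Estimation in $L_2$.* Empirical means of $O(d/\varepsilon^2)$ tosses per coin suffice. For the lower bound, use (2) with $n=d$. By (1) and the chain rule, $\sum_iD_{KL}(P_s\|P_{s^i})=O(\delta^2M)$. Proposition 1 gives $M=\Omega(d^2/\varepsilon^2)$.

*Estimation in $L_\infty$.* Here $O(\log d/\varepsilon^2)$ tosses per coin suffice. The lower bound is the familiar cost of reading $d$ noisy bits (cf. [FRPU94]). Take $p_i=\frac12+2\varepsilon s_i$ with $s$ uniform, so that a successful estimate determines $s$.

Let $\ell_i$ be the final log-likelihood ratio for $s_i$. The posterior is a product distribution, and the best guess for $s_i$ errs with probability $e_i=1/(1+e^{|\ell_i|})$. Thus $\mathbb E\exp(-\sum_ie_i)\ge0.88$, and $\sum_ie_i\le1$ with probability at least $1/2$. On that event, at least half of the coordinates have $e_i\le2/d$. It follows that
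$$\mathbb E\sum_is_i\ell_i=\mathbb E\sum_i(1-2e_i)|\ell_i|=\Omega(d\log d).$$
By Wald's identity, the left side is $O(\varepsilon^2M)$.

*Sparse estimation.* For the lower bound, form $k$ blocks of $\lfloor d/k\rfloor$ coins. In block $b$, a uniformly chosen coin has parameter $\frac12+\delta$ if $s_b=1$, where $\delta=8\varepsilon/\sqrt k$. All other coins are fair. Thresholding an $\varepsilon$-accurate estimate at $\frac12+\delta/2$ recovers all but $k/16$ signs.

If $s_b=-1$, convexity bounds $D_{KL}(P_s\|P_{s^b})$ by $O(\delta^2k/d)$ times the expected number of tosses in block $b$ under $P_s$. Total variation is symmetric, so Pinsker's inequality and Proposition 1 give $k/6\le O(\delta^2kM/d)$. Hence $M=\Omega(dk/\varepsilon^2)$.

For the upper bound, use sequential thresholding (cf. [MN14]) with $\gamma=c\varepsilon/\sqrt k$. In round $j\le J=\lceil\log_2(d/k)\rceil$, toss each remaining coin $\lceil Cj/\gamma^2\rceil$ times. Discard it, with estimate $1/2$, if its frequency is within $\gamma$ of $1/2$. Estimate the final survivors from $\lceil1/\gamma^2\rceil$ fresh tosses each.

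A fair coin survives a round with probability at most $1/4$. So the cost is $O((d+kJ^2)/\gamma^2)=O(d/\gamma^2)$, and $O(k)$ coins survive in expectation. A coin with bias $\Delta\ge2\gamma$ is discarded with probability $O(e^{-\Delta^2/\gamma^2})$. The expected squared error is therefore $O(k\gamma^2)$.

*Identity testing.* Let $p^\circ=(\frac12,\dots,\frac12)$. Under $p^\circ$, some coin is tossed at most $M/d$ times in expectation. Biasing it by $2\varepsilon$ gives KL divergence $O(\varepsilon^2M/d)$, so $M=\Omega(d/\varepsilon^2)$.

The upper bound uses Levin's multiscale strategy, as in testing with coordinate oracles [BCŠV23]. Consider the $J=O(\log(d/\varepsilon))$ dyadic scales $\gamma\in[\varepsilon/(4\sqrt d),1]$. If $\|p-p^\circ\|_2>\varepsilon$, then at some scale at least $\varepsilon^2/(8J\gamma^2)$ coordinates deviate by more than $\gamma$. At each scale, choose $O(Jd\gamma^2/\varepsilon^2)$ random coins and toss each $O(J/\gamma^2)$ times. Reject if some frequency deviates from $p_i^\circ$ by more than $\gamma/2$. Hoeffding's inequality and a union bound give correctness, and the cost is $O(J^3d/\varepsilon^2)$. ∎

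## 4 Truncation Sets of Non-Negligible Mass

Let $\mathcal I(\alpha,\mu,\lambda)$ be the class of balanced instances that are $\alpha$-fat, have mass $\mu$, and are $\lambda$-anti-concentrated.

### 4.1 The Lower Bound

A dense union of independent subcubes has overlaps, which distort the law of the samples. We avoid overlaps by choosing the subcubes from random tilings.

**Theorem 2.** *Let $2^{-cd}\le\alpha\le1/8$, $\mu\le1/8$ and $\varepsilon\le c/\sqrt d$. Every algorithm that uses at most $2^{cd}$ samples and estimates $p$ within $\varepsilon$ in $L_2$ on $\mathcal I(\alpha,\mu,\frac18)$ makes*
$$\Omega\left(\frac{d^2}{(\alpha+\mu d)\,\varepsilon^2}\right)$$
*queries.*

*Proof.* We may assume $\mu\ge\alpha/d$, since raising $\mu$ to this value shrinks the class and changes the bound by a factor of at most $2$. Let $n=\lfloor d/2\rfloor$ and $a=4\alpha/3$. The first $n$ coordinates, the *payload*, have parameters (2). The others, the *address*, are fair.

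*The set.* Reserve three address bits and two address blocks, each of length $\ell\ge d/5$. Let $g$ output the contents of the block selected by the majority of the three bits. Then $g$ is uniform on $K=2^\ell$ values. Flipping any given address bit preserves $g$ with probability at least $1/2$.

For each value $j$, independently, form $F_j\subseteq[n]$ by including each coordinate with probability $a$. Partition $\Pi_n$ into *cells* according to the values outside $F_j$. Give the cell of $y$ the weight
$$\rho_j(y)=\prod_{i\notin F_j}\frac{\frac12-ap_i(y_i)}{(1-a)\,p_i(y_i)}.$$
Each factor is $1+O(\delta)$ and $\delta n\le4c$, so $\rho_j\in[1/2,2]$.

Independently, make each cell a *candidate* with probability $8\mu$, and *keep* each candidate with probability $\rho_j/4$. The piece $T_j$ consists of the points whose address lies in $g^{-1}(j)$ and whose payload lies in a kept cell. Take $H=\emptyset$.

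The pieces are disjoint. Since $\mathbb E_{y\sim\mathcal D}\,\rho_j(y)=1$, we have $\nu=2\mu/K$, and we may take $V=1/(2\mu)$. By Chebyshev's inequality, $\mathcal D(S)\ge\mu$ except with probability $4V/K$. The error in Lemma 1 is $2^{-\Omega(d)}$ for $N\le2^{3cd}$.

In a planted piece, the pair formed by $F_j$ and the sample's payload $y$ has probability $\Pr[F_j]\,\rho_j(y)\,\mathcal D(y)$. This is the law considered in Section 3.2, so $y$ is uniform and (3) holds. The cell of $y$ is kept, and the other cells retain their independent laws given $F_j$.

In particular, the law of the planted samples does not depend on $s$. They are uniform subject to having distinct values of $g$, and removing this restriction costs at most $N^2/K$. Apply Lemma 2, with $\xi^t$ indicating the free payload coordinates and the address flips that preserve $g$. The instance lies in $\mathcal I(\alpha,\mu,\frac18)$ with probability $0.98$. The learner therefore succeeds with probability at least $4/5$ in the planted experiment.

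*Lazy generation.* For each $j$, we record the coordinates already decided to be free or fixed. We also keep a list of representatives of distinct cells, with their answers. Any two representatives differ on a coordinate decided to be fixed. Initially the list contains only the planted payload, if there is one.

Consider a query with address value $j$ and payload $y$. At most one representative agrees with $y$ on all coordinates decided to be fixed. If there is one, we decide the undecided coordinates on which it differs from $y$, stopping at the first fixed one. If none is fixed, we repeat its answer.

In all other cases, $y$ represents a new cell, and we draw its candidate bit. Only if this bit is $1$ do we decide all remaining coordinates of $F_j$ and draw the keep bit.

*Information.* Let $P_s$ be the law of the learner's transcript together with all these decisions and bits. In expectation, a query causes at most $3/2+8\mu n$ decisions and $8\mu$ keep bits. By (1), they contribute as follows.

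- A decision about coordinate $i$ depends on $s$ only through $s_i$. By (3), it contributes $O(\alpha\delta^2)$ to $D_{KL}(P_s\|P_{s^i})$.
- A candidate bit contributes nothing.
- A keep bit has probability in $[1/8,1/2]$, which changes by $O(\delta)$ when one sign is reversed. It contributes $O(\delta^2)$ for each $i$.

Thus $\sum_iD_{KL}(P_s\|P_{s^i})=O(q\delta^2(\alpha+\mu d))$. Proposition 1 completes the proof. ∎

### 4.2 A Matching Algorithm

We use the stochastic gradient of [FKT20], precondition it, and start from an accurate point obtained by flips.

**Theorem 3.** *On $\mathcal I(\alpha,\mu,\lambda)$, one can estimate $p$ within $\varepsilon$ in $L_2$ using $\mathrm{poly}(d,1/\alpha,1/\lambda,1/\varepsilon)$ samples and*
$$O\left(\frac{d}{\lambda^3\mu\varepsilon^2}+\frac{d^4}{\alpha\lambda^3}\right)$$
*queries.*

For $\lambda=1/8$ and $\varepsilon\le\sqrt{\alpha/d^3}$, the better of this algorithm and that of Corollary 2 matches Theorem 2.

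*Proof.* Let $\Sigma$ be the covariance of $\mathcal D_S$. Anti-concentration gives $\lambda^3I\preceq\Sigma$, and clearly $\Sigma\preceq dI$. We measure errors in $z$ by $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$, and set $r_0=0.01\sqrt{\lambda^3/d}$.

By Fact 1, $O(d^4/(\alpha\lambda^3))$ queries estimate $z$ within $r_0/\sqrt d$ in $L_2$, and hence within $r_0$ in the $\Sigma$-norm. With $\mathrm{poly}(d/\lambda)$ samples and no queries, we obtain $\widehat\Sigma$ with $0.99\Sigma\preceq\widehat\Sigma\preceq1.01\Sigma$. Each of these steps succeeds with probability $0.99$.

Suppose $\|\tilde z-z\|_\Sigma\le r\le r_0$. Then $\|\tilde z-z\|_1\le0.01$. Along the segment from $z$ to $\tilde z$, all probabilities, truncated or not, stay within a factor $e^{\pm0.01}$ of their true values. The same therefore holds for the truncated covariances.

A trial draws $x\sim\mathcal D_S(z)$, and draws $y\sim\mathcal D_S(\tilde z)$ by rejection sampling. It uses at most $2/\mu$ queries in expectation. We have $\mathbb E(x-y)=\Gamma(z-\tilde z)$, where $\Gamma$ is the average truncated covariance along the segment.

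Add $\widehat\Sigma^{-1}$ times the mean of $n$ such differences to $\tilde z$. The matrix $I-\widehat\Sigma^{-1}\Gamma$ has operator norm less than $1/4$ with respect to $\|\cdot\|_\Sigma$. The noise has expected squared $\Sigma$-norm at most $3d/n$.

By Proposition 2, $O(d/(\lambda^3\varepsilon^2))$ trials reach error $\lambda^{3/2}\varepsilon$. This gives $L_2$ error at most $\varepsilon$ in $z$, and hence in $p$. Capping the rejection sampling by Markov's inequality adds failure probability $0.01$. ∎

## 5 Downward Closed Truncation Sets

A set $S$ is *downward closed* if $y\le x$ and $x\in S$ imply $y\in S$. Let $\mathcal J(\mu)$ be the class of balanced, $\frac14$-fat instances of mass $\mu$ with $S$ downward closed.

### 5.1 Estimation by Locating the Boundary

Let $m$ be the mean of $\mathcal D_S$, and let $b_i=\Pr_{x\sim\mathcal D_S}[\mathrm{flip}(x,i)\notin S]$. A coordinate equal to $1$ can always be flipped, so Fact 1 gives
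$$m_i=p_i(1-b_i).\tag{5}$$
Samples reveal $m$, and it remains to estimate $b$. Put $A=\log(d/\mu)$ and $h=10^{-4}/\sqrt{dA}$, and define
$$W_p(y)=\int_0^he^{-t(d-|y|)}\prod_{j\in y}\left(1+(1-e^{-t})\frac{1-p_j}{p_j}\right)dt.$$

> **Algorithm 2: One trial, given a balanced estimate $\tilde p$.**
>
> 1. Draw $x\sim\mathcal D_S$. Turn each zero of $x$ into a one at an independent exponential time of rate $1$. Let $X_t$ be the point at time $t$.
> 2. If $X_h\in S$, return $x$ and $G=0$.
> 3. Otherwise, use binary search to find the last point $y$ of the path in $S$, and the coordinate $i$ that changes next. Return $x$ and $G=e_i/W_{\tilde p}(y)$, where $e_i$ is the $i$-th basis vector.

The path leaves $S$ at most once, so a trial makes $O(\log d)$ queries.

**Theorem 4.** *On $\mathcal J(\mu)$, one can estimate $p$ within $\varepsilon\le1$ in $L_2$ using $O(d\log(d/\mu)/\varepsilon^2)$ samples and $O(\log d)$ queries per sample.*

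*Proof.* Since $\mathcal D$ is a product distribution, Pinsker's inequality gives
$$2\|m-p\|_2^2\le\sum_iD_{KL}(\mathrm{Be}(m_i)\|\mathrm{Be}(p_i))\le D_{KL}(\mathcal D_S\|\mathcal D)\le A.$$
By (5), $\|b\|_2\le3\sqrt A$. The empirical mean of $O(d)$ samples, clipped to $[1/4,3/4]^d$, has error at most $r_0=2\sqrt A$ with probability $0.99$. We verify the hypothesis of Proposition 2, assuming $\|\tilde p-p\|_2\le r\le r_0$.

*Bias.* If $y\in S$, then every $x\le y$ lies in $S$. Hence
$$\Pr[X_t=y]=\sum_{x\le y}\frac{\mathcal D(x)}{\mathcal D(S)}(1-e^{-t})^{|y|-|x|}e^{-t(d-|y|)}.$$
This equals $\mathcal D_S(y)$ times the integrand of $W_p(y)$. So the path exits through a given boundary edge $(y,i)$ by time $h$ with probability $\mathcal D_S(y)W_p(y)$. It follows that
$$\mathbb EG_i=\mathbb E_{y\sim\mathcal D_S}\left[\mathbf 1\{\mathrm{flip}(y,i)\notin S\}\frac{W_p(y)}{W_{\tilde p}(y)}\right].$$
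The logarithm of the integrand is $16h$-Lipschitz in each $p_j$. Therefore $|\log(W_p/W_{\tilde p})|\le16h\sqrt d\,r\le1$, and
$$\|\mathbb EG-b\|_2\le32h\sqrt d\,r\,\|b\|_2\le r/100.$$

*Second moment.* Let $\sigma(y)$ count the flips of $y$ that leave $S$, and let $Z(y)=\sum_j(1-y_j/p_j)$. The logarithm of the integrand is at least $-tZ(y)-O(t^2d)$, and $h^2d\le1$. Consequently,
$$\mathbb E\|G\|_2^2\le e^2\,\mathbb E_{\mathcal D_S}[\sigma/W_p]\le O(1/h)\,\mathbb E_{\mathcal D_S}[\sigma e^{hZ_+}].$$
Put $Z_0=4\sqrt{dA}$. The event $Z\le Z_0$ contributes $O(\|b\|_1)=O(\sqrt{dA})$ to the last expectation.

For the remaining event, take $\zeta=\sqrt{A/d}\ge h$. Hoeffding's lemma gives $\mathbb E_{\mathcal D}e^{\zeta Z}\le e^{2\zeta^2d}$. So this event contributes at most
$$\frac d\mu\,e^{2\zeta^2d-(\zeta-h)Z_0}=e^{-A+hZ_0}=O(1).$$
Thus $\mathbb E\|G\|_2^2=O(dA)$.

*Update.* Average $x$ and $G$ over $n$ trials to obtain $\hat m$ and $\hat b$. The new estimate of $p_i$ is $\hat m_i/\max\{1-\hat b_i,1/4\}$, clipped to $[1/4,3/4]$. By (5) and fatness, the new error is at most
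$$4\|\hat m-m\|_2+16\|\hat b-b\|_2\le r/4+\xi,\qquad\mathbb E\xi^2=O(dA/n).$$
Proposition 2 applies with $V=O(dA)$. ∎

### 5.2 The Lower Bound

**Theorem 5.** *Let $\varepsilon\le c/\sqrt d$ and $C\log(d/\varepsilon)\le\log(1/\mu)\le d$. Every algorithm that uses at most $\mu^{-c}$ samples and estimates $p$ within $\varepsilon$ in $L_2$ on $\mathcal J(\mu)$ makes $\Omega(d\log(1/\mu)/\varepsilon^2)$ queries.*

Taking $\mu=e^{-d}$ shows that $\Omega(d^2/\varepsilon^2)$ queries are needed even for downward closed sets.

*Proof.* Put
$$\Lambda=10^{-4}\log(1/\mu),\qquad\tau=\sqrt{\Lambda/d}\le1/100,\qquad\theta=(1-\tau)/2.$$
Use (2) with $n=d$. Then $\delta\le1/(10d)\le\tau/10$, and $\mathcal D$ is within a factor $2$ of the uniform distribution at every point. We have $N\le e^{\Lambda/2}$. We may also assume $q\le e^{\Lambda/2}$, since otherwise the claim holds.

*The set.* Let $w$ be the law of a set $R\subseteq[d]$ that contains each $i$ independently with probability $r_i=1-\theta/p_i\in[\tau/2,2\tau]$. Let $T_R=\{x:x\cap R=\emptyset\}$.

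If $R\sim w$ and $x\sim\mathcal D_{T_R}$, then $x$ has law $\mathcal Q=\mathrm{Be}(\theta)^{\otimes d}$, which does not depend on $s$. Given $x$, its zero coordinates belong to $R$ independently, with probabilities
$$r_i/(1-\theta)\in[\tau/2,4\tau].\tag{6}$$

Draw the pieces $T_R$ independently from $w'(R)=\nu\,w(R)/\mathcal D(T_R)$, where $\nu$ is the normalizing constant. Their expected mass is $\nu$, and planted pieces have law $w$. We may choose $V$ so that
$$V\nu=\mathbb E_w\mathcal D(T_R)=\prod_i(1-r_ip_i)\le e^{-\tau d/3}\le e^{-33\Lambda}.$$
Since $V\ge1$, there is an integer $K$ with $e^{-6\Lambda}\le K\nu\le2e^{-6\Lambda}$. Then $V/K\le e^{-27\Lambda}$.

Take $H=\{x:|x|\le(\frac12-2\tau)d\}$. The set $S$ is downward closed. Standard binomial estimates give
$$\mu\le\frac{e^{-36\Lambda}}{2(d+1)}\le\mathcal D(H)\le2e^{-8\Lambda},$$
so $S$ always has mass $\mu$. For $y\notin H$, the expected number of unplanted pieces containing $y$ is at most
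$$K\nu\,\mathcal Q(y)/\mathcal D(y)\le2K\nu\,e^{\tau(d-2|y|)}\le4e^{-2\Lambda}.\tag{7}$$

A planted sample lies in $H$ with probability at most $e^{-4\Lambda}$. It lies in another given planted piece with probability $\prod_i(1-r_i\theta)\le e^{-20\Lambda}$. Together with (7), these bounds make the error in Lemma 1 $O(N^2e^{-2\Lambda})=o(1)$. Lemma 2, with $\xi^t=x^t$, shows that $\mathcal D_S$ is $\frac14$-fat with probability $0.99$.

*Lazy generation.* Let $R_t$ be the set planted with $x^t$. We decide membership in $R_t$ one coordinate at a time, according to (6). After any query that leaves more than $d/20$ coordinates decided for $t$, we decide all the rest and call $t$ *open*.

A query in $H$ is answered "yes". For a query $y\notin H$, we first check the open pieces directly. Next, we take the first non-open $t$ with $|y\setminus x^t|\le d/10$, if there is one, and scan $y\setminus x^t$ until a member of $R_t$ is found. We answer "yes" exactly when one of these checks shows that a piece contains $y$.

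This oracle can disagree with $S$ in only three ways.

- *An unplanted piece contains $y$.* The run is independent of these pieces, so (7) applies.
- *Two samples satisfy $|y\setminus x^t|\le d/10$.* Since $|y|>0.48d$, they share more than $0.28d$ ones. For a given pair of samples, this has probability at most $e^{-18\Lambda}$.
- *A non-open piece with $|y\setminus x^t|>d/10$ contains $y$.* Then $R_t$ misses at least $d/20$ undecided coordinates. Given the history, this has probability at most $e^{-\tau d/40}\le e^{-2\Lambda}$.

The total probability of disagreement is $O((N+q)^2e^{-2\Lambda})=o(1)$. So the learner succeeds against the lazy oracle with probability at least $4/5$.

*Information.* Let $P_s$ be the law of this transcript together with all decisions. By (6), a scan makes at most $2/\tau$ new decisions in expectation. Opening pieces multiplies the total number of decisions by at most $20$.

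A decision about coordinate $i$ depends on $s$ only through $s_i$, and reversing $s_i$ changes its probability by $O(\delta)$. By (1) and (6), it contributes $O(\delta^2/\tau)$. Therefore
$$\sum_iD_{KL}(P_s\,\|\,P_{s^i})=O(q\delta^2/\tau^2).$$
Proposition 1 gives $q=\Omega(\tau^2d/\delta^2)=\Omega(d\log(1/\mu)/\varepsilon^2)$. ∎

## References

[AC08] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS 2008.

[BCŠV23] A. Blanca, Z. Chen, D. Štefankovič and E. Vigoda. Complexity of high-dimensional identity testing with coordinate conditional sampling. COLT 2023.

[CP26] R. Chauhan and I. Panageas. Efficient learning of truncated Boolean product distributions: influence to the rescue. arXiv:2607.22889, 2026.

[DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.

[FKT20] D. Fotakis, A. Kalavasis and C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. COLT 2020; arXiv:2007.02392.

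[FRPU94] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. SIAM Journal on Computing, 1994.

[KKT25] K. Karatapanis, V. Kontonis and C. Tzamos. Oracle efficient truncated statistics. ICLR 2025.

[Kon25] A. Kontorovich. On the tensorization of the variational distance. Electronic Communications in Probability, 2025.

[KTZ19] V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS 2019.

[LMZ24] J. H. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. FOCS 2024.

[MN14] M. Malloy and R. Nowak. Sequential testing for sparse recovery. IEEE Transactions on Information Theory, 2014.

[RRSSW12] D. Ron, R. Rubinfeld, M. Safra, A. Samorodnitsky and O. Weinstein. Approximating the influence of monotone Boolean functions in $O(\sqrt n)$ query complexity. ACM Transactions on Computation Theory, 2012.

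[VW26] A. Vári-Kakas and M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.

## A Appendix: Deferred Proofs

*Proof of Proposition 1.* The estimator $\hat s$ makes at most $0.28n$ errors in expectation. For every $s$ and $i$,
$$P_s[\hat s_i\ne s_i]+P_{s^i}[\hat s_i=s_i]\ge1-D_{TV}(P_s,P_{s^i}).$$
Averaging over $s$ and $i$ shows that the mean of these distances is at least $0.44$. The mean of their squares is then at least $0.44^2>1/6$. Pinsker's inequality gives the second claim. ∎

*Proof of Proposition 2.* We may assume $\varepsilon<r_0$. Let $r_j=2^{-j}r_0$, and let $J$ be the least index with $r_J\le\varepsilon$. In round $j=1,\dots,J$, use
$$n_j=\lceil160\cdot2^{J-j}V/r_j^2\rceil$$
fresh trials. The error falls from $r_{j-1}$ to $r_j$ unless $\xi>r_j/2$, which has probability at most $2^{j-J}/40$. These probabilities sum to at most $1/20$. Since $V\ge r_j^2$ and $r_J>\varepsilon/2$, we have $n_j=O(2^{j-J}V/\varepsilon^2)$. The total number of trials is thus $O(V/\varepsilon^2)$. ∎
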